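# Information Rates and Optimal Decoding in Place-Cell Populations: An Exact Solution and a Universal Law in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A large population of weakly tuned neurons is equivalent to a Gaussian channel. For nonlinear tuning such as place fields, however, this reduction does not give the information rate or the accuracy of the optimal decoder. We study both for a dense, translation-invariant population of Poisson place cells with spontaneous firing, encoding a position that moves on a line. For Poisson steps along a one-way track with box-shaped fields, we solve the Gaussian limit at every signal-to-noise ratio: the steady-state posterior is built from independent gamma variables, and the information rate is a digamma expression. We then prove a universal law for weak signals. It holds for every non-lattice Lévy movement with an exponential moment, and for every finite mixture of compactly supported tuning curves, not all of zero area. The steady-state posterior converges to that of the classical change-point problem. The minimal mean squared error is asymptotic to $16\zeta(3)\ell^2$, where the length $\ell$ depends on the tuning curves only through their areas. In this regime the error falls as the inverse square of the number of cells and is not governed by the Fisher information.

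## Introduction

Reconstructing an animal's position from hippocampal spikes is a standard problem in neural decoding [2]. The Bayesian decoder is easy to write down, but its performance is hard to analyze. The posterior is an infinite-dimensional random object, and it has many modes when the signal is weak.

Two simplifications are common. The first treats the posterior as nearly Gaussian, which leads to Fisher-information arguments [25] and approximate filters [7]. The second takes Gaussian tuning curves with no spontaneous firing, so that every spike localizes the stimulus and the posterior is exactly Gaussian [8, 24]. Rahnama Rad and Paninski [19] argued for an intermediate regime, with many neurons whose spontaneous rates are only weakly modulated. They reduced such populations to Gaussian channels and solved the case of linear tuning. For nonlinear codes such as place fields, they left the decoder and the information rate to numerical study.

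In this paper we solve that problem for one model of place cells, and show that the solution governs a wide class of others.

* **An exact solution (Theorem 1).** Suppose the animal moves from one box-shaped field to the next at Poisson rate $a$, and the population has signal-to-noise rate $s$. In the intermediate regime we find the full steady-state law of the posterior. With $\Psi$ the digamma function, the information rate is
$$I=a\left[\Psi(1+a/s)-\log(a/s)\right].$$
* **A universal law (Theorem 2).** Take a non-lattice Lévy movement with an exponential moment, and compactly supported tuning curves, not all of zero area. As $s\to0$, the steady-state posterior, centered at the true position and rescaled, converges to the density proportional to $e^{B(y)-|y|/2}$, with $B$ a two-sided Brownian motion. This gives sharp asymptotics for the decoding error and the information rate. The theorem covers spiking populations as well as their Gaussian limit.

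The link between tracking and directed polymers, or the Kardar–Parisi–Zhang (KPZ) equation, is known in physics [10, 12, 16]. Kim and Lamacraft [12] found numerically that the one-dimensional error saturates in time. The closest work is by Gerbino, Giachetti, Le Doussal and De Luca [6], who study a lattice walker under Gaussian and inverse-gamma measurements, together with its KPZ limit. We have not compared formulas with [6] in detail, and claim no priority for statements about the continuum equation itself. Our constant $1/12$ is the slope at $p=1$ of that equation's moment exponent $(p^3-p)/24$ [11, 4], and a similar Brownian wedge appears in the upper tail of the KPZ fixed point [15]. Our contributions are the solution of the neural channel at all signal-to-noise ratios and a proof of universality that is uniform in time.

## Likelihood and posterior in a place-cell population

The position $X_t$ is a real Lévy process with $\operatorname{Var}X_1=\sigma^2>0$ and $\mathrm E e^{\eta|X_1|}<\infty$ for some $\eta>0$. We take $X_0=0$ unless a prior $\mu$ is indicated.

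A cell has a field center $c\in\mathbb R$ and a type $j$ from a finite set. The types have weights $b_j>0$ summing to one. The tuning curves $\phi_j$ are bounded, Riemann integrable and compactly supported, with $\inf\phi_j>-1$. Given $X$, the spikes $(t,c,j)$ form a Poisson process $r$ with intensity
$$\rho\,[1+\epsilon\phi_j(c-X_t)]\,dm,\qquad dm=b_j\,dt\,dc,\qquad 0<\epsilon\le1. \tag{1}$$
Thus field centers are idealized as a continuum. The spontaneous rate per unit length, $\rho$, is proportional to the number of cells.

Put $s=\rho\epsilon^2$ and $Y=(r-\rho m)/\sqrt\rho$. Given $X$, the measure $Y$ has mean density
$$f_X(t,c,j)=\sqrt s\,\phi_j(c-X_t).$$
The intermediate regime of [19] is $\rho\to\infty$ with $s$ fixed. In its limit, which we denote by $\epsilon=0$, $Y$ is $f_X\,dm$ plus Gaussian white noise.

Let $Q$ be the law of $Y$ when no cell is tuned. The likelihood ratio of a path on $[0,t]$ with respect to $Q$ is
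$$\Lambda_t(X)=1+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<t}f_X^{\otimes k}\,dY^{\otimes k}. \tag{2}$$
This holds for both Gaussian and Poisson noise. Under $Q$, iterated integrals of different orders are orthogonal, and each is an $L^2$ isometry (see [14] for the Poisson case).

Write $\mathbf E_\mu$ for the average over paths alone, and set
$$Z_t^\mu(dx)=\mathbf E_\mu[\Lambda_t(X);X_t\in dx],\qquad \pi_t^\mu=Z_t^\mu/|Z_t^\mu|,$$
where $|\cdot|$ is total mass. A superscript $x$ means $\mu=\delta_x$, and no superscript means $x=0$. The measure $\pi_t^\mu$ is the posterior of $X_t$, because
$$\mathrm E_\mu H(X_t,Y_{0:t})=\mathrm E_Q\int H(x,Y_{0:t})\,Z_t^\mu(dx). \tag{3}$$
Given $Y_{0:t}$, the future is a copy of the model with prior $\pi_t$. We call this the Markov property.

Let $S_x$ translate a measure so that $x$ moves to the origin. The *centered posterior* and the minimal mean squared error are
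$$\bar\pi_t=S_{X_t}\pi_t,\qquad M_t=\mathrm E\Big(\int y\,\bar\pi_t(dy)\Big)^2.$$
Convergence in law of random measures will refer to the weak topology.

The Shannon information is
$$I(X_{0:t}:Y_{0:t})=tI_0-D_t,\qquad D_t=\mathrm E\log|Z_t|, \tag{4}$$
where
$$I_0=\rho\sum_jb_j\int\big[(1+\epsilon\phi_j)\log(1+\epsilon\phi_j)-\epsilon\phi_j\big]\,dc.$$
For $\epsilon=0$ this becomes $I_0=\frac s2\sum_jb_j\int\phi_j^2$. The quantity $I_0$ is the usual single-cell spatial information rate [22] summed over cells, so $D_t$ measures redundancy. By the Markov property,
$$D_{t+u}-D_t=\mathrm E R_u(\bar\pi_t),\qquad R_u(\mu)=\mathrm E_Q\big[|Z_u^\mu|\log|Z_u^\mu|\big]. \tag{5}$$
Jensen's inequality gives $0\le R_u(\mu)\le D_u$. Hence $D$ is nondecreasing and subadditive, and the information rate $I=I_0-\lim_tD_t/t$ exists.

**Natural units**

We assume throughout that some $\int\phi_j$ is nonzero, and define
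$$\kappa=s\sum_jb_j\Big(\int\phi_j\Big)^2,\qquad \ell=\frac{\sigma^2}{\kappa},\qquad \tau=\frac{\ell^2}{\sigma^2}. \tag{6}$$
To pass to *natural units*, subtract the mean drift from $X$ and $c$, which preserves $m$. Then measure length in units of $\ell$ and time in units of $\tau$, and divide $Y$ by $\sqrt{\ell\tau}$.

In these units $X$ is centered, with unit variance per unit time. The conditional mean density of $Y$ is $\psi_j(c-X_t)$, where $\psi_j(c)=\sqrt{s\ell\tau}\,\phi_j(\ell c)$. The numbers $v_j=\int\psi_j$ and $\int|\psi_j|$ do not depend on $s$, and $\sum_jb_jv_j^2=1$. The conditional variance density of $Y$ is at most $1+\max_j\|\phi_j\|_\infty$.

Our first lemma shows that the decoder never loses the animal. It adapts the fractional-moment and coarse-graining method for polymers [13].

**Lemma 1.** *Fix the movement, the tuning curves and $s_0>0$. There are $\eta,C>0$ such that, for all $t\ge0$, $0<s\le s_0$ and $0\le\epsilon\le1$,*
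$$\mathrm E\int e^{\eta|y|/\ell}\,\bar\pi_t(dy)\le C.$$

*Proof.* Use natural units. Since $\ell$ is bounded below, there are $w,\lambda_0>0$, independent of $s$, such that $\operatorname{supp}\psi_j\subset[-w,w]$ and $\mathrm Ee^{\lambda X_t}\le e^{\lambda^2t}$ for $|\lambda|\le\lambda_0$. Take $T\ge\max(w^2,16/\lambda_0^2)$ and let $W_k=[k\sqrt T,(k+1)\sqrt T)$. If $\mu$ is carried by $W_k$ and $t\le T$, Chernoff's bound gives
$$\mathrm E_QZ_t^\mu(W_l)=\mathbf P_\mu(X_t\in W_l)\le C_0e^{-4|l-k|}, \tag{7}$$
with $C_0$ an absolute constant.

Let $\mu,\mu'$ be carried by $W_k,W_{k'}$. The Hellinger affinity of the two laws of $Y_{0:T}$ is
$$A=\mathrm E_Q\sqrt{|Z_T^\mu|\,|Z_T^{\mu'}|}\le1.$$
By (7) and Cauchy–Schwarz,
$$\mathrm E_Q\sqrt{Z_T^\mu(W_l)Z_T^{\mu'}(W_{l'})}\le\min\big(A,\;C_0e^{-2|l-k|-2|l'-k'|}\big).$$
Using $\min(x,y)\le x^{1/4}y^{3/4}$ and summing, we obtain an absolute constant $C_1$ with
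$$\sum_{l,l'}e^{|l-l'|}\,\mathrm E_Q\sqrt{Z_T^\mu(W_l)Z_T^{\mu'}(W_{l'})}\le C_1A^{1/4}e^{|k-k'|}. \tag{8}$$

Suppose that $|k-k'|\ge2L+5$, where $L\ge1$. Let $U=\int v_j\,dY$, taken over all types, times in $[0,T]$ and centers with $|c-k\sqrt T|\le(L+2)\sqrt T$. By Kolmogorov's inequality, the path stays within $L\sqrt T$ of its start except with probability $L^{-2}$. For such paths, $U$ has conditional mean $T$ under $\mu$ and $0$ under $\mu'$. Its conditional variance is at most $CLT^{3/2}$.

The test $U>T/2$ therefore has both error probabilities at most $\delta=L^{-2}+CLT^{-1/2}$. Cauchy–Schwarz on the two outcomes of the test gives $A\le2\sqrt\delta$. Fix $L$, and then $T$, so large that $C_1A^{1/4}\le1/2$ for all such $k,k'$.

Now define
$$V(Z)=\sum_{k,k'}e^{|k-k'|}\sqrt{Z(W_k)Z(W_{k'})}.$$
Split $Z_t$ into its restrictions to the $W_k$. Each piece evolves linearly, in noise that is $Q$-independent of the past. Subadditivity of the square root and (8) give
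$$\mathrm E_Q[V(Z_{t+T})\mid Y_{0:t}]\le\tfrac12V(Z_t)+C|Z_t|.$$
Here the terms with $|k-k'|<2L+5$ were bounded using $\sum_k\sqrt{Z(W_k)Z(W_{k+i})}\le|Z|$. We have $\mathrm E_Q|Z_t|=1$, and (7) bounds $\mathrm E_QV(Z_t)$ for $t\le T$. Hence $\sup_t\mathrm E_QV(Z_t)\le C$. Finally, (3) gives
$$\mathrm E\int e^{|y|/\sqrt T}\bar\pi_t(dy)\le e\,\mathrm E_Q\sum_{k,k'}e^{|k-k'|}\frac{Z_t(W_k)Z_t(W_{k'})}{|Z_t|}\le e\,\mathrm E_QV(Z_t).\qquad\square$$

## Exact decoding in the intermediate regime: the one-way track

By *the track* we mean the model with one cell type, $\phi=1_{[0,1)}$, and $X$ a Poisson counting process of rate $a$. Here $\sigma^2=a$ and $\kappa=s$, so $\ell$ equals
$$\theta:=a/s.$$
When $\epsilon=0$, the pooled responses $Y_k(t)=Y([0,t]\times[k,k+1))$ are sufficient. They satisfy
$$dY_k=\sqrt s\,1\{X_t=k\}\,dt+dB_k,\qquad k\in\mathbb Z,$$
with independent Brownian motions $B_k$.

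Let $(g_k)_{k\in\mathbb Z}$ be independent unit-scale gamma variables, of shape $\theta$ for $k\le0$ and shape $\theta+1$ for $k\ge1$. Define
$$z(0)=1,\qquad \frac{z(k-1)}{z(k)}=\frac{g_k}{\theta},\qquad q_\theta=\frac z{|z|}. \tag{9}$$
Direct computation gives
$$\mathrm Ez(k)=1,\qquad \mathrm E\sqrt{z(k)}=\beta^{|k|},\qquad \beta=\frac{\Gamma(\theta+1/2)}{\sqrt\theta\,\Gamma(\theta)}<1. \tag{10}$$
In particular $\mathrm E\sqrt{|z|}<\infty$. So $q_\theta$ is well defined and $\log|z|$ is integrable.

**Theorem 1.** *Consider the track with $\epsilon=0$ and any $a,s>0$.*

*(i) For each $t>0$, $\bar\pi_t$ can be coupled with $q_\theta$ so that $\mathrm E\|\bar\pi_t-q_\theta\|_{TV}\le C_\theta(at)^{-1/4}$. Moreover, $M_t\to\mathrm E\big(\sum_kk\,q_\theta(k)\big)^2$.*

*(ii) The information rate is*
$$I=a\,[\Psi(\theta+1)-\log\theta]. \tag{11}$$

The proof uses two lemmas. The first shows that the decoder forgets its prior, and the second that the law of $q_\theta$ is invariant.

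**Lemma 2.** *On the track, for every $\epsilon\in[0,1]$ and every prior $\mu$ on $\mathbb Z$,*
$$\mathrm E_\mu\|\pi_t^\mu-\pi_t^{X_0}\|_{TV}\le\left[\iint\min\Big(1,\frac{C|x-x'|}{\sqrt{at}}\Big)\mu(dx)\mu(dx')\right]^{1/2},$$
*with $C$ an absolute constant.*

*Proof.* Given $Y_{0:t}$, the true path $X$ is a draw from the posterior on paths. Let $X'$ be a conditionally independent draw, and let $\mathcal N$ be the event that the two do not meet during $[0,t]$.

Exchange the two paths after their first meeting. By the strong Markov property, this preserves their prior joint law given the starting points. It also preserves $\Lambda_t(X)\Lambda_t(X')$. Therefore
$$\|\pi_t^{X_0}-\pi_t^{X_0'}\|_{TV}\le\mathrm P(\mathcal N\mid Y,X_0,X_0').$$
Since $\pi_t^\mu=\mathrm E[\pi_t^{X_0'}\mid Y]$, the left side of the lemma is at most $\mathrm P(\mathcal N)$.

Put $\Xi=\mathbf E_{\mu\otimes\mu}[\Lambda_t(X)\Lambda_t(X');\mathcal N]$, so that $\Xi\le|Z_t^\mu|^2$. Then
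$$\mathrm P(\mathcal N)=\mathrm E_Q\frac{\Xi}{|Z_t^\mu|}\le\mathrm E_Q\sqrt\Xi\le\sqrt{\mathrm E_Q\Xi}.$$
On $\mathcal N$ the two likelihoods involve disjoint parts of the noise, so $\mathrm E_Q\Xi=\mathbf P_{\mu\otimes\mu}(\mathcal N)$. Under the prior, $X-X'$ is a simple symmetric random walk with jump rate $2a$. By the reflection principle, it avoids zero up to time $t$ with probability at most $C|x-x'|/\sqrt{at}$. $\square$

For the rest of the proof of Theorem 1, take $\epsilon=0$ and choose the time unit so that $s=1$ and $a=\theta$. Each $Z_t^y$ solves the Zakai equation
$$dZ(k)=\theta\,[Z(k-1)-Z(k)]\,dt+Z(k)\,dY_k. \tag{12}$$
Under $Q$ this is the O'Connell–Yor polymer. We use its Burke property.

> **Burke property** ([18]; see also [21]). Let $\alpha>0$, and let $B_0,B_1,\dots$ be independent standard Brownian motions. Suppose that $d\log U_0=\alpha\,dt+dB_0$ and $d\log U_k=(U_{k-1}/U_k)\,dt+dB_k$ for $k\ge1$. If the ratios $U_{k-1}/U_k$ are i.i.d. Gamma$(\alpha)$ at time zero, independently of the $B_k$, then they are i.i.d. Gamma$(\alpha)$ at every time.

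This describes the equation driven by pure noise. To account for the moving animal we use a change of measure that shifts the gamma shape by one. A related tilt is used for last-passage percolation in [5].

**Lemma 3.** *Let $X_0=0$, let $z$ be as in (9) and independent of $(X,Y)$, and put $\tilde Z_t=\sum_yz(y)Z_t^y$. Then $S_{X_t}\tilde Z_t/|\tilde Z_t|$ has the law of $q_\theta$ for every $t$.*

*Proof.* Let $\nu_y$ be the law under which the $g_k$ are independent, with shape $\theta$ for $k\le y$ and $\theta+1$ for $k>y$. The ratio of the Gamma$(\theta+1)$ density to the Gamma$(\theta)$ density is $g/\theta$. Hence
$$d\nu_y/d\nu_0=z(y). \tag{13}$$

Let $F(Z)$ be a bounded continuous function of finitely many ratios $Z(k-1)/Z(k)$. Apply (3), relabel the sites by $k\mapsto k-x$, and then apply (13):
$$
\begin{aligned}
\mathrm EF(S_{X_t}\tilde Z_t)&=\sum_x\mathrm E_{\nu_0\otimes Q}\big[Z_t^0(x)F(S_x\tilde Z_t)\big]\\
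&=\sum_x\mathrm E_{\nu_{-x}\otimes Q}\big[Z_t^{-x}(0)F(\tilde Z_t)\big]
=\mathrm E_{\nu_0\otimes Q}\big[\tilde Z_t(0)F(\tilde Z_t)\big].
\end{aligned}\tag{14}
$$

We evaluate (14) by truncation. Let $Z^{(N)}$ start from $z$ on $k\ge-N$, obey (12) for $k>-N$, and obey $dZ(-N)=Z(-N)\,dY_{-N}$ at the boundary. Weight $\nu_0\otimes Q$ by the probability density
$$Z_t^{(N)}(-N)=z(-N)\,e^{Y_{-N}(t)-t/2}.$$
By (13) and Girsanov's theorem, the initial $g_k$ with $k>-N$ become i.i.d. Gamma$(\theta+1)$, and $Y_{-N}$ acquires unit drift.

By Itô's formula, the processes $U_k(u)=\theta^{-k}e^{(\theta+1/2)u}Z_u^{(N)}(k)$, $k\ge-N$, then satisfy the hypotheses of the Burke property with $\alpha=\theta+1$. So under the weighted measure, the variables
$$g_k^{(N)}=\theta Z_t^{(N)}(k-1)/Z_t^{(N)}(k),\qquad k>-N,$$
are i.i.d. Gamma$(\theta+1)$. A further weighting by
$$\frac{Z_t^{(N)}(0)}{Z_t^{(N)}(-N)}=\prod_{k=-N+1}^0\frac{\theta}{g_k^{(N)}}$$
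lowers the shapes with $k\le0$ to $\theta$. Thus, for large $N$,
$$\mathrm E_{\nu_0\otimes Q}\big[Z_t^{(N)}(0)F(Z_t^{(N)})\big]=\mathrm E_{\nu_0}F(z). \tag{15}$$

It remains to remove the truncation. Under $\nu_0\otimes Q$, both $Z_t^{(N)}(k)$ and $\tilde Z_t(k)$ have mean one. Both dominate $\sum_{y>-N}z(y)Z_t^y(k)$, whose mean $\mathbf P(X_t<k+N)$ tends to one. Hence $Z_t^{(N)}(k)\to\tilde Z_t(k)$ in $L^1$. The limits are positive, so the left side of (15) converges to (14). $\square$

*Proof of Theorem 1(i).* Let $H(x,\mu)=\mathrm E_x\|\pi_t^\mu-\pi_t^x\|_{TV}$. This is unchanged when $x$ and $\mu$ are translated together. Write $q=z/|z|$. Using $q(y)=z(y)q(0)$, then (13), then a relabeling of sites,
$$\mathrm E_{\nu_0}H(0,q)=\sum_y\mathrm E_{\nu_y}[q(0)H(0,q)]=\sum_y\mathrm E_{\nu_0}[q(-y)H(-y,q)].$$
The right side is the expectation of the quantity bounded in Lemma 2, with $\mu=q$. Since $q(k)\le\min(1,z(k))\le\sqrt{z(k)}$, equation (10) gives $\mathrm E\sum_k|k|q(k)<\infty$. Therefore $\mathrm E_{\nu_0}H(0,q)\le C_\theta(at)^{-1/4}$. By Lemma 3, $S_{X_t}\pi_t^q$ has the law of $q_\theta$, which gives the coupling. Lemma 1 supplies the uniform integrability needed for $M_t$.

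*Proof of (ii).* We follow $\log\tilde Z_t(X_t)$, which starts at zero. Put $g_k(t)=\theta\tilde Z_t(k-1)/\tilde Z_t(k)$. While $X_t=k$, equation (12) and $dY_k=dt+dB_k$ give
$$d\log\tilde Z_t(k)=\big[g_k(t)-\theta+\tfrac12\big]dt+dB_k.$$
Jumps from $k$ to $k+1$ occur at rate $\theta$, and change $\log\tilde Z_t(X_t)$ by $\log(\theta/g_{k+1}(t))$. By Lemma 3, $\mathrm Eg_{X_t}(t)=\theta$ and $\mathrm E\log g_{X_t+1}(t)=\Psi(\theta+1)$. Hence
$$\mathrm E\log\tilde Z_t(X_t)=t\gamma,\qquad \gamma=\tfrac12-\theta\,[\Psi(\theta+1)-\log\theta].$$
Lemma 3 also shows that $\mathrm E\log(\tilde Z_t(X_t)/|\tilde Z_t|)=-\mathrm E\log|z|$ is a finite constant. So $\mathrm E\log|\tilde Z_t|$ grows at rate $\gamma$.

On the other hand, summing (12) over $k$ and applying Itô's formula gives
$$\frac d{dt}\mathrm E\log|Z_t|=\mathrm E\Big[\bar\pi_t(0)-\frac12\sum_k\bar\pi_t(k)^2\Big].$$
The same identity holds for $\tilde Z$, with $q_\theta$ in place of $\bar\pi_t$. The bracket is bounded and Lipschitz in total variation, so part (i) gives $D_t'\to\gamma$. Since $I_0=1/2$, equation (4) yields $I=\theta[\Psi(\theta+1)-\log\theta]$. Restoring the time unit gives (11). $\square$

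**Example: weak signals, MAP decoding and hindsight**

Let $B$ be a standard two-sided Brownian motion, and define
$$q_*(dy)=\frac{e^{B(y)-|y|/2}\,dy}{\int e^{B(u)-|u|/2}\,du}. \tag{16}$$
This is the centered posterior for the location of a unit step observed in white noise, under a flat prior. Two of its moments are classical [9, 20]:
$$\mathrm E\Big(\int y\,q_*(dy)\Big)^2=16\zeta(3)\approx19.23,\qquad \mathrm E\Big(\arg\max_y\,[B(y)-|y|/2]\Big)^2=26. \tag{17}$$

Let $\theta\to\infty$ with $a$ fixed. On each side of the origin, $\log z$ is a random walk. Its outward steps have mean $-1/(2\theta)+O(\theta^{-2})$, variance $1/\theta+O(\theta^{-2})$ and fourth moment $O(\theta^{-2})$. By Donsker's theorem, $\log z(\lfloor\theta y\rfloor)$ converges in law to $B(y)-|y|/2$ on compact intervals. The bound of Lemma 1 passes to $q_\theta$ by Fatou's lemma, and controls the mass outside such intervals. Therefore
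$$q_\theta(\theta\,\cdot)\Rightarrow q_*, \tag{18}$$
and the steady-state mean squared error is $(16\zeta(3)+o(1))\theta^2$.

The steady-state MAP error is the mode of $z$. On each side $\sqrt z$ is a supermartingale, so $\mathrm P(|\text{mode}|\ge k)\le2\beta^k$, and $\beta^\theta\to e^{-1/8}$. The Brownian maximizer is almost surely unique, so the mode has mean square $(26+o(1))\theta^2$. MAP decoding thus has about 35% more squared error than the posterior mean. In the linear-Gaussian theory of [19] the two coincide.

Suppose next that $X_t$ is decoded with hindsight, from $Y_{0:2t}$ and the final position $X_{2t}$. Reverse time and reflect space in the second half of the run. The centered posterior is then proportional to $\bar\pi_t(k)\bar\pi_t'(-k)$, with $\bar\pi_t'$ an independent copy of $\bar\pi_t$.

This posterior inherits the bound of Lemma 1, with $\eta/2$ in place of $\eta$. Indeed, a draw from it is exchangeable with $X_t$ given the data, so both are exponentially close to a draw from $\pi_t$, and Cauchy–Schwarz applies. Letting $t\to\infty$ and then $\theta\to\infty$ gives the density proportional to $e^{\sqrt2B(y)-|y|}$, which is $q_*$ contracted by a factor of two. Hindsight therefore divides the squared error by four, to $(4\zeta(3)+o(1))\theta^2$. For Brownian motion observed linearly, the factor is two.

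## Decoding weak signals: general tuning curves and movement

We now return to the general model (1). Call $X$ *non-lattice* if $|\mathrm Ee^{i\xi X_1}|<1$ for all $\xi\ne0$. Brownian motion with any drift is an example.

**Theorem 2.** *Fix the movement and the tuning curves, with some $\int\phi_j\ne0$. Assume that $X$ is non-lattice or that the model is the track. Let $s\to0$ and $t/\tau\to\infty$, at any relative speed, with $\epsilon\in[0,1]$ varying arbitrarily. Then, with $\ell$ and $\tau$ as in (6),*
$$\bar\pi_t(\ell\,\cdot)\Rightarrow q_*,\qquad \frac{M_t}{\ell^2}\to16\zeta(3),\qquad \tau\,(I_0-I)\to\frac1{12}.$$

We first show that all these models agree over a bounded horizon. We then transfer the forgetting estimate of Lemma 2 from the track to the other models, which removes the restriction on the horizon. Theorem 1 identifies the limit.

We work in natural units along a sequence $(s_n,\epsilon_n)$ with $s_n\to0$. The next lemma is an intermediate-disorder limit, proved by the method of [1, 3].

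**Lemma 4.** *Fix $T>0$. Then $\sup_{n,\mu}\mathrm E_Q|Z_T^\mu|^2<\infty$. If $\mu_n\to\mu$ weakly, then under $Q$ the measure $Z_T^{\mu_n}$ converges in law to a random measure $\mathcal Z_T^\mu$, jointly for finitely many such sequences. The limit law is the same for all the models in Theorem 2, and $|\mathcal Z_T^\mu|>0$ almost surely.*

*Proof.* Let $p_t$ be the $N(0,t)$ density. We use Stone's local limit theorem [23]. For a centered non-lattice random walk $(\Sigma_k)$ with finite step variance $\sigma^2$, and any fixed $h>0$, it states that
$$\sup_x\Big|\sqrt k\,\mathrm P\big(\Sigma_k\in[x,x+h)\big)-h\,p_{\sigma^2}(x/\sqrt k)\Big|\to0.$$
It extends to real times by conditioning on the last fractional increment, and to our tuning curves by bounding them with step functions. For $\chi=\psi_j$ or $|\psi_j|$ we obtain
$$\sup_c\Big|\mathbf E\chi(c-X_t)-p_t(c)\int\chi\Big|\to0\quad(t>0),\qquad \sup_{n,c}\mathbf E|\psi_j|(c-X_t)\le\frac C{\sqrt t}. \tag{19}$$
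The second bound is trivial when the unscaled time $\tau t$ is bounded, and follows from the local limit theorem otherwise. On the track, in the original units, $\mathbf E\phi(c-X_u)=\mathbf P(X_u=\lfloor c\rfloor)$. There (19) follows from the local limit theorem for the Poisson distribution.

Let $h$ now be a bounded Lipschitz function. By (2), the $k$th kernel of $\int h\,dZ_T^{\mu_n}$ is
$$G_{n,k}=\mathbf E_{\mu_n}\Big[h(X_T)\prod_{i=1}^k\psi_{j_i}(c_i-X_{t_i})\Big],\qquad 0=t_0<t_1<\dots<t_k<T.$$
The supports of the $\psi_j$ shrink to a point. Conditioning successively at $t_k,\dots,t_1$, and using the central limit theorem and (19), we find that $G_{n,k}$ converges pointwise to
$$G_k=(p_{T-t_k}*h)(c_k)\int\mu(dc_0)\prod_{i=1}^kv_{j_i}\,p_{t_i-t_{i-1}}(c_i-c_{i-1}).$$

The same argument applies to the dominating kernels, with $|\psi_j|$ in place of $\psi_j$ and $h=1$. Their integrals over $c$ equal $\prod_i\int|\psi_{j_i}|$, both before and after the limit. By generalized dominated convergence, $G_{n,k}\to G_k$ in $L^1(dc)$ at fixed times.

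By (19), both $\sup_c|G_{n,k}|$ and $\int G_{n,k}^2\,dc$ are at most $C^k\prod_i(t_i-t_{i-1})^{-1/2}$. The integral of this bound over ordered times is $C^k(\pi T)^{k/2}/\Gamma(1+k/2)$, which is summable in $k$. This proves the second-moment bound. Dominated convergence also gives $\sum_k\|G_{n,k}-G_k\|_2^2\to0$.

Truncate the series, and approximate each $G_k$ in $L^2$ by step functions on products of boxes with disjoint time intervals. By the isometry, the resulting $L^2(Q)$ error is small, uniformly for large $n$. What remains is a fixed polynomial in the values of $Y$ on finitely many boxes. These values are Gaussian, or normalized Poisson with intensity $\rho\ell\tau\ge s\ell\tau\to\infty$, so they have a joint Gaussian limit.

Hence $\int h\,dZ_T^{\mu_n}$ converges to the Wiener series with kernels $G_k$, jointly for finitely many test functions and priors. The mean measures converge, which gives tightness of the random measures.

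The limiting series involves only $\xi=\sum_jv_jY(\cdot,\cdot,j)$, which is a standard space-time white noise. It is the chaos solution of the stochastic heat equation
$$\partial_t\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\mathcal Z\xi,\qquad \mathcal Z_0=\mu,$$
so its law does not depend on the model. By time reversal, $|\mathcal Z_T^x|$ is distributed as the value at a point of the solution with initial data $1$. That value is almost surely positive [17]. Hence so is $|\mathcal Z_T^\mu|=\int|\mathcal Z_T^x|\,\mu(dx)$. $\square$

*Proof of Theorem 2.* Let
$$d(\mu,\mu')=\sup\Big\{\int h\,d(\mu-\mu'):\ 0\le h\le1,\ h\text{ is 1-Lipschitz}\Big\}.$$
This metric is translation invariant, is bounded by total variation, and metrizes weak convergence of probability measures.

*Step 1: forgetting.* Define
$$\Delta_{n,T}(\mu)=\mathrm E_\mu\,d(\pi_T^\mu,\pi_T^{X_0})=\int\mu(dx)\,\mathrm E_Q\big[|Z_T^x|\,d(\pi_T^\mu,\pi_T^x)\big].$$
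The integrand is at most one. By Lemma 4 and its second-moment bound, the integrand converges whenever $\mu_n\to\mu$ and $x_n\to x$. Therefore $\Delta_{n,T}(\mu_n)\to\Delta_T(\mu)$, where $\Delta_T$ is the same for every model.

We may thus bound $\Delta_T$ using the track. Every $\mu$ is a weak limit of priors on the rescaled lattices, so Lemma 2 gives
$$\Delta_T(\mu)\le\left[\iint\min\Big(1,\frac{C|x-x'|}{\sqrt T}\Big)\mu(dx)\mu(dx')\right]^{1/2}.$$
The set $\mathcal K_L=\{\mu:\int|x|\,d\mu\le L\}$ is weakly compact. Passing to convergent subsequences, we get in every model
$$\limsup_n\sup_{\mu\in\mathcal K_L}\Delta_{n,T}(\mu)\le(2CL/\sqrt T)^{1/2}.$$
By Lemma 1, $\mathrm P(\bar\pi_t\notin\mathcal K_L)\le C/L$, uniformly in $n$ and $t$. The function $\Delta_{n,T}$ is translation invariant. Taking $L=T^{1/6}$ gives
$$\limsup_n\sup_{t\ge0}\mathrm E\Delta_{n,T}(\pi_t)\le CT^{-1/6}. \tag{20}$$

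*Step 2: the posterior.* Let $F$ be bounded and 1-Lipschitz for $d$, and let $t_n\to\infty$. Restart the decoder at time $t_n-T$ from the true position. Its centered posterior at time $t_n$ has the law of $\bar\pi_T$. By the Markov property, its expected distance from $\bar\pi_{t_n}$ is $\mathrm E\Delta_{n,T}(\pi_{t_n-T})$.

By (3) and Lemma 4,
$$\mathrm EF(\bar\pi_T)=\mathrm E_Q\int F(S_x\pi_T)\,Z_T(dx)\longrightarrow\alpha_T,$$
where $\alpha_T$ does not depend on the model. Here the integral is a continuous function of $Z_T$, bounded by $\|F\|_\infty|Z_T|$. With (20), this gives
$$\limsup_n|\mathrm EF(\bar\pi_{t_n})-\alpha_T|\le CT^{-1/6}. \tag{21}$$

Apply (21) first to the Gaussian track. If $t_n$ grows fast enough, Theorem 1 and (18) give $\mathrm EF(\bar\pi_{t_n})\to\mathrm EF(q_*)$. Hence $\alpha_T\to\mathrm EF(q_*)$ as $T\to\infty$. Now apply (21) to any model and any $t_n\to\infty$, and let $T\to\infty$. This proves $\bar\pi_{t_n}\Rightarrow q_*$. Lemma 1 and (17) then give the limit of $M_t$.

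*Step 3: the information rate.* By Lemma 4, the functions $R_1$ in (5) are bounded uniformly in $n$. Also $R_1(\mu_n)\to R(\mu)$ whenever $\mu_n\to\mu$, for a function $R$ that does not depend on the model. By Step 2 and the extended continuous mapping theorem,
$$D_{t_n+1}-D_{t_n}\to\mathrm ER(q_*)$$
for every sequence $t_n\to\infty$. The convergence is therefore uniform over $t\ge n$, and $\lim_tD_t/t\to\mathrm ER(q_*)$ as $n\to\infty$.

In the original units, this says that $\tau(I_0-I)$ has the same limit in every model. On the Gaussian track, $\tau=\theta^2/a$ and $I_0=a/(2\theta)$. Equation (11) gives
$$\tau(I_0-I)=\theta^2\Big[\frac1{2\theta}-\Psi(\theta+1)+\log\theta\Big]\to\frac1{12}.\qquad\square$$

The same argument shows that (11) is the large-population limit of the information rate of the actual spike trains, with the long-time limit taken first.

**Corollary.** *On the track, fix $a$ and $s$, and let $\rho\to\infty$ with $\epsilon=\sqrt{s/\rho}$. Then $I$ converges to (11). If also $t\to\infty$, at any relative speed, then $\bar\pi_t\Rightarrow q_\theta$.*

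*Proof.* The kernels in the proof of Lemma 4 do not depend on $\epsilon$. They converge in $L^2$ when priors on $\mathbb Z$ converge, and the Poisson intensity tends to infinity. So Lemma 4 holds for such priors, with the Gaussian track as the limit. The bound (20) follows directly from Lemmas 1 and 2. Steps 2 and 3 now apply with $q_\theta$ in place of $q_*$, and Theorem 1 identifies the limits. $\square$

**Example: sharpening the place fields**

Let $X$ be Brownian, and take one cell type with tuning curve $\phi(\cdot/w)$, keeping $\rho$ and $\epsilon$ fixed. For smooth $\phi$ the Fisher information grows like $1/w$, which is the usual argument for narrow tuning in one dimension [25]. A Kalman filter with that information would have squared error of order $w^{1/2}$.

Measuring length in units of $w$ and time in units of $w^2$ turns this model into one with tuning curve $\phi$ and signal-to-noise rate $sw^3$. Theorem 2 therefore applies as $w\to0$, and gives
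$$M_t\sim\frac{16\zeta(3)\,\sigma^4}{s^2\,w^4\,(\int\phi)^4}\qquad(t/\tau\to\infty).$$
The error of the optimal decoder diverges like $w^{-4}$, while the Fisher prediction tends to zero.

We close with an interpretation. For linear tuning, the whole population is worth one linear-Gaussian observation [19]. For weak place-field signals, its entire spiking history tells the decoder as much about the present position as one observation of a step edge in white noise. The shapes of the fields enter only through $\kappa$. Since $\kappa$ is proportional to the number of cells, doubling the population divides the squared error by four in this regime.

Several questions remain open. If every tuning curve has zero area, then $\kappa=0$ and a different scaling is needed. We have no exact formula at finite signal-to-noise ratio for an animal that moves in both directions. Finally, the reduction in [19] suggests that Theorem 2 should extend to weakly coupled neurons with refractory effects, but our proofs use conditional independence and do not cover that case.
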